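# Latent Fault Detection Without Homogeneous Machines

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Machines in a cloud service often misbehave for days before they fail. Gabel, Gilad-Bachrach, Bjørner and Schuster [9] showed that these *latent faults* can be found by comparing machines with one another. A change of workload moves all the machines together, while a fault sets one of them apart.

Their guarantees require all healthy machines to draw their counters from the same distribution. This excludes mixed hardware, different roles and uneven load. Even in their largest service, 103 of 554 counters were discarded because their means varied between machines. Monitoring heterogeneous datacenters is the first problem that [9] leaves open.

The obvious repairs are inadequate. Comparing a machine with its own past raises alarms whenever the workload changes. Clustering requires every machine to resemble some others. Regression can correct for the workload, but it fits the majority at the expense of small roles, and can misjudge a constant fraction of the fleet (Section 3.3).

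We ask how many wrong verdicts are unavoidable among $M$ machines when no two need be alike, the workload is unobserved, and a constant fraction of the machines develop faults.

### Contribution

We show that the answer is $\Theta(\log M)$ for bounded counters, under two assumptions.

First, machines become faulty independently, each with probability at most $\eta<1/2$. The faulty machines may then behave adversarially.

Second, some unknown reweighting of a past reference window reproduces the current healthy averages to within a tolerance $\delta$. Its squared distance from uniform weighting is at most a given number $\kappa$, the *novelty* of the workload.

Let $\varepsilon$ be the smallest fault that must be reported, and let $I=-\frac12\log(4\eta(1-\eta))$. Fix $\eta$, $\varepsilon\le1/2$, $\kappa\ge2\varepsilon^2$, $0<\delta\le\varepsilon/16$ and the number of counters. For large $M$, and reference windows longer than a suitable multiple of $\log M$, the minimax expected number of wrong verdicts is

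$$\Theta\left(\frac{\kappa\log M}{\varepsilon^2 I}\right),$$

with absolute constants (Theorems 1 and 4). This counts both false alarms and missed faults.

Our main result, Theorem 2, attains this bound in time quadratic in $M$. It needs a tolerance that is exponentially small in $\kappa/\varepsilon^2$, but independent of $M$. Its key step constructs a linear number of small peer groups that expose every prediction error shared by many machines. Theorem 3 removes the exponential dependence, at the cost of arbitrarily small powers of $M$ in the tolerance and the error count.

## 2. Related Work

Gabel et al. [9] bound the probability of a false detection when all machines are healthy and identically distributed at each time. They need no reference window. Zou et al. [18] and Stoepker et al. [16] prove detection guarantees for anomalous streams, again with a common healthy distribution. The Minder system [6] also relies on similarity between machines.

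Arkhangelsky et al. [2] reweight past periods to predict counterfactual outcomes in panel data. We use the same representation. However, their untreated units are known, whereas we must identify the healthy machines.

With this representation, our problem becomes regression with randomly placed adversarial outliers and bounded error on the other labels. Arora and Khot [3] and Kane et al. [11] study this noise model for polynomials sampled from specific distributions. The latter fit absolute deviations using a partition into intervals. Our peer groups play the role of those intervals for arbitrary points in arbitrary dimension.

Diakonikolas et al. [7] recover linear functions under such outliers, but require exact uncorrupted labels and a sample size that grows with the dimension. Chen et al. [5] give efficient dimension-free algorithms. They bound the mean squared error, which at a fixed noise level still permits large errors on a constant fraction of the points.

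Theorem 1 combines two known tools: Zhang's covers built from mistake bounds [17] and selection by pairwise tests [4]. Our lower bound follows the sparse constructions of Massart and Nédélec [13]. The preprocessing uses an energy decrement in the style of Frieze and Kannan [8]; Goh and Hatami [10] also subtract averages of vectors to simplify matrices. To our knowledge, Lemmas 1 and 4 and the resulting efficient tests are new.

## 3. Framework and Methods

Each test predicts what every machine would have reported had it remained healthy. It then flags the machines that depart from their predictions.

### 3.1. Notation

There are $M$ machines with $C$ counters each, taking values in $[-1,1]$. A counter may be any bounded feature, such as the indicator that a latency exceeds a threshold. Its meaning may differ between machines.

A *row* $i=(m,c)$ is one counter of one machine. Its readings in the $T$ reference rounds form a vector $a_i$. On $\mathbb R^T$ we use

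$$\langle u,v\rangle=\frac1T\sum_t u(t)v(t),$$

so that $\|a_i\|\le1$. We write $Au=(\langle a_i,u\rangle)_i$. A *group* is a set of rows belonging to distinct machines.

Let $y_i$ be the observed mean of row $i$ in the test window, minus its reference mean. Let $y_i^\circ$ be the value it would have had without faults. A prediction $\hat y$ is *$\theta$-accurate* at a machine if $|\hat y_i-y_i^\circ|\le\theta$ on all its rows.

Logarithms are natural, and running times count arithmetic operations. For $0<\eta<1/2$, put

$$\beta=1-2\eta,\qquad \ell=\log\frac{1-\eta}{\eta},\qquad I=-\tfrac12\log(1-\beta^2).$$

### 3.2. Framework Assumptions

We regard $A$ and $y^\circ$ as fixed and assume the following.

- **Independent onset.** Machines become faulty independently, with probabilities at most $\eta$. These probabilities may depend on $A$ and $y^\circ$. Healthy machines report $y_i=y_i^\circ$. The reports of faulty machines may be chosen jointly, after the faulty set is drawn.
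- **Coverage.** There is an unknown $v\in\mathbb R^T$ such that

$$\|v\|^2\le\kappa,\qquad |y_i^\circ-\langle a_i,v\rangle|\le\delta\quad\text{for every row }i. \tag{1}$$

Condition (1) gives reference round $t$ the weight $(1+v(t))/T$. Weights may be negative. Section 4.2 derives (1) for two broad kinds of service.

The *size* of a fault is the largest $|y_i-y_i^\circ|$ on the machine. A verdict is *wrong* if it flags a healthy machine or misses a fault of size at least $\varepsilon$. Smaller faults may receive either verdict. A defect present throughout both windows counts as part of the machine's normal behavior.

All our tests flag a machine when $|y_i-\hat y_i|\ge\varepsilon/2$ on one of its rows. The verdict is therefore right wherever $\hat y$ is $\theta$-accurate for some $\theta<\varepsilon/2$.

### 3.3. Preprocessing

A single fit to the whole fleet can fail even without faults. Let $s$ rows equal a unit vector $a$ and have $y_i^\circ=\varepsilon$. Let the other $M-s$ rows equal $(\delta/\varepsilon)a$ and have $y_i^\circ=0$. Then $v=\varepsilon a$ satisfies (1). Least absolute deviations nevertheless predicts zero everywhere if $s<(M-s)\delta/\varepsilon$, so it can flag linearly many healthy machines.

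We will instead require a good fit on each of many small groups. Algorithm 1 chooses them using only the reference window.

> **Algorithm 1: Forming peer groups.** The parameters are $0<\zeta\le1$ and an integer $k\ge1$. Put $g=\zeta^2/8$.
>
> 1. Give every row the residual $r_i=a_i$ and the level $0$.
> 2. Call $i$ a *neighbor* of $p$ if its current level is at most that of $p$ and $|\langle r_i,r_p\rangle|\ge g$.
> 3. While some row $p$ has neighbors on $k$ distinct machines, record a group $G$ of $k$ such neighbors. Set
> $$z=\frac1k\sum_{i\in G}\operatorname{sign}(\langle r_i,r_p\rangle)\,r_i,\qquad r_p\leftarrow r_p-gz,$$
> and raise the level of $p$ by one.
> 4. Let $N(p)$ consist of the machine of $p$ and the machines of its final neighbors.

For a set $P$ of rows, write $N(P)=\bigcup_{p\in P}N(p)$.

**Lemma 1.** *Algorithm 1 records at most $MC/g^2$ groups, and $|N(p)|\le k$ for every $p$. Let $\tau=(\zeta/2)e^{-1/g}$. Suppose that $\|x\|\le1$ and that every recorded group satisfies*

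$$\frac1{|G|}\sum_{i\in G}|\langle a_i,x\rangle|\le\tau. \tag{2}$$

*Then any set $R$ of rows with $|\langle a_i,x\rangle|\ge\zeta$ has a subset $P$ of size at most $1/g$ such that $N(P)$ contains all the machines of $R$.*

*Proof.* Inductively, all residuals have norm at most one. In an update, $\|z\|\le1$ and $\langle r_p,z\rangle\ge g$. Thus $\|r_p\|^2$ decreases by at least $2g^2-g^2=g^2$. No level exceeds $1/g^2$, which bounds the number of groups. The stopping rule gives $|N(p)|\le k$.

We claim that a row of level $j$ satisfies

$$|\langle a_i-r_i,x\rangle|\le\big((1+g)^j-1\big)\tau. \tag{3}$$

This holds initially. Suppose that $p$ is updated at level $j$. The members of its group have level at most $j$, so (2) and (3) give $|\langle z,x\rangle|\le(1+g)^j\tau$. The update adds at most $g(1+g)^j\tau$ to the left side of (3), proving the claim at level $j+1$.

Since $(1+g)^{1/g^2}\le e^{1/g}$, every row of $R$ ends with $|\langle r_i,x\rangle|\ge\zeta/2$.

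Scan $R$ in decreasing order of level. Add a row to $P$ unless it is a neighbor of a row already in $P$. Then $N(P)$ contains all the machines of $R$, and distinct rows of $P$ satisfy $|\langle r_p,r_q\rangle|<g$. With $n=|P|$,

$$2gn^2=\frac{n^2\zeta^2}{4}\le\Big\|\sum_{p\in P}\operatorname{sign}(\langle r_p,x\rangle)\,r_p\Big\|^2\le n+gn^2.$$

Hence $n\le1/g$. □

In our application, $x$ will be the error in an estimate of $v$. Once that error is small on the groups, all large prediction errors lie in a bounded number of small neighborhoods.

### 3.4. The Tournament Test

The first test compares candidate predictions in pairs, using only the machines on which they disagree. These sets are fixed before the faults occur, so the large ones are very likely to have healthy majorities.

> **Algorithm 2: The tournament.** The inputs are a set $S$ of machines, a finite set $\mathcal V$ of predictions, and $\gamma>0$.
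>
> 1. A prediction $f$ *fits* a machine if $|f_i-y_i|\le2\gamma$ on all its rows.
> 2. Let $D(f,f')$ be the machines of $S$ having a row with $|f_i-f_i'|>4\gamma$.
> 3. The score of $f$ is the largest $|D(f,f')|$ over those $f'\in\mathcal V$ for which $f$ fits at most half of $D(f,f')$.
> 4. Return a prediction of least score.

**Lemma 2.** *Assume independent onset, and let $S$ and $\mathcal V$ depend only on the reference window. Suppose that some $f^*\in\mathcal V$ is $2\gamma$-accurate throughout $S$. With probability at least $1-\alpha$, the returned prediction is $6\gamma$-accurate at all but*

$$s=\frac{\log(|\mathcal V|/\alpha)}{I}$$

*machines of $S$.*

*Proof.* If $Z$ counts the faulty machines in a fixed set of size $d$, then

$$\Pr[Z\ge d/2]\le e^{-\ell d/2}(1-\eta+\eta e^\ell)^d=e^{-Id}.$$

By a union bound, with probability at least $1-\alpha$ every set $D(f^*,f')$ larger than $s$ has a strict healthy majority. Since $f^*$ fits all healthy machines of $S$, its score is at most $s$. So is the score of the winner $\hat f$.

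If $|D(\hat f,f^*)|>s$, each of the two predictions fits more than half of this set. Some machine in it is then fitted by both, contradicting the definition of $D$. Thus $|D(\hat f,f^*)|\le s$, and $\hat f$ is $6\gamma$-accurate on the rest of $S$. □

To obtain candidates, let $\mathcal V_\gamma(S)$ consist of the predictions $Au$ in which $u$ is a sum of at most $\kappa/\gamma^2$ terms $\pm\gamma a_i$, using rows of $S$. Then

$$\log|\mathcal V_\gamma(S)|\le\frac{\kappa}{\gamma^2}\log(2|S|C+1). \tag{4}$$

Some candidate is within $\gamma$ of $Av$ on every row of $S$. To see this, start with $u=0$. Whenever such a row has $|\langle a_i,v-u\rangle|>\gamma$, add $\gamma\operatorname{sign}(\langle a_i,v-u\rangle)a_i$ to $u$. Each step lowers $\|v-u\|^2$ by more than $\gamma^2$, so there are at most $\kappa/\gamma^2$ steps. If $\delta\le\gamma$, the resulting candidate is $2\gamma$-accurate.

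**Theorem 1.** *Assume independent onset and (1), with $\delta\le\gamma=\varepsilon/16$. Run the tournament on the set $S$ of all machines, with candidates $\mathcal V_\gamma(S)$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$ the number of wrong verdicts is at most*

$$\frac{256\,\kappa\varepsilon^{-2}\log(2MC+1)+\log(1/\alpha)}{I}.$$

*If the weights $(1+v(t))/T$ form a probability vector, another choice of candidates gives the following bound, whatever the value of $\kappa$:*

$$\frac{\lceil512\,\varepsilon^{-2}\log(4MC)\rceil\log T+\log(1/\alpha)}{I}.$$

*Proof.* The first bound follows from Lemma 2 and (4), because $6\gamma<\varepsilon/2$.

For the second, sample $n=\lceil2\gamma^{-2}\log(4MC)\rceil$ reference rounds independently according to the weights. By Hoeffding's inequality, with probability at least $1/2$ their average is within $\gamma$ of $\langle a_i,1+v\rangle$ on every row. Take as candidates the $T^n$ possible averages, each minus the reference mean, and apply Lemma 2. □

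### 3.5. The Audit Test

The tournament's running time has an exponent that grows with $\kappa/\varepsilon^2$. The audit test avoids this by solving a convex program and then running tournaments only on neighborhoods of logarithmic size.

For a family $\mathcal G$ of groups, define

$$L_G(u)=\frac1{|G|}\sum_{i\in G}|y_i-\langle a_i,u\rangle|,\qquad
\Psi(u)=\max_{G\in\mathcal G}\Big(L_G(u)-\min_{\|u'\|^2\le\kappa}L_G(u')\Big).$$

Given $0<\tau\le1$, the *audit estimate* $\hat u$ minimizes $\Psi$ over $\|u\|^2\le\kappa$ to within $\sqrt\kappa\,\beta\tau/4$. These functions are convex and 1-Lipschitz. Each minimization therefore takes $O((\beta\tau)^{-2})$ projected subgradient steps. If $\mathcal G$ is empty, put $\hat u=0$.

**Lemma 3.** *Assume independent onset and (1), with $\delta\le\sqrt\kappa\,\beta\tau/4$. Suppose that $\mathcal G$ depends only on the reference window and that every group has at least*

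$$512(\beta\tau)^{-2}\log(e|\mathcal G|/\alpha)$$

*rows. Then $x=(\hat u-v)/(2\sqrt\kappa)$ has norm at most one. With probability at least $1-\alpha$, it satisfies (2) strictly on every group.*

*Proof.* Rescale $y,y^\circ,\delta,u$ and $v$ so that $\kappa=1$. Put $\gamma=\beta\tau/4$ and $e_i(u)=\langle a_i,u-v\rangle$. Let $\xi_i$ indicate that the machine of row $i$ is faulty.

Replacing $v$ by $u$ changes the loss of a healthy row by at least $|e_i(u)|-2\delta$. It changes that of a faulty row by at least $-|e_i(u)|$. For a group of size $n$, this gives

$$L_G(u)-L_G(v)\ge\frac{\beta}{n}\sum_{i\in G}|e_i(u)|-2\delta-Z_G, \tag{5}$$

where

$$Z_G=\sup_{\|u\|\le1}\frac2n\sum_{i\in G}(\xi_i-\mathbb E\xi_i)|e_i(u)|.$$

The $\xi_i$ in a group are independent. Let $\xi_i'$ be independent copies and $\sigma_i$ independent uniform signs. The contraction principle [12] says that applying 1-Lipschitz maps to the coordinates $t_i$ cannot increase $\mathbb E\sup_t\sum_i\sigma_it_i$. Symmetrization and contraction give

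$$\mathbb EZ_G\le\frac2n\,\mathbb E\sup_u\sum_i\sigma_i|\xi_i-\xi_i'|\,|e_i(u)|
\le\frac2n\,\mathbb E\Big\|\sum_i\sigma_ia_i\Big\|\le\frac2{\sqrt n}\le\frac\gamma2.$$

Changing one $\xi_i$ changes $Z_G$ by at most $4/n$. The bounded differences inequality [14] yields

$$\Pr[Z_G>\gamma]\le e^{-n\gamma^2/32}\le\alpha/|\mathcal G|.$$

Suppose that every $Z_G\le\gamma$. Then (5) gives $\Psi(v)\le3\gamma$, so $\Psi(\hat u)\le4\gamma$. In particular, $L_G(\hat u)-L_G(v)\le4\gamma$ for every group. Applying (5) again, the average of $|e_i(\hat u)|$ over $G$ is at most $7\gamma/\beta$. The average of $|\langle a_i,x\rangle|$ is therefore at most $7\tau/8$. □

> **Algorithm 3: The audit test.** Put
> $$\theta=\frac\varepsilon8,\quad \zeta=\frac{\varepsilon}{32\sqrt\kappa},\quad g=\frac{\zeta^2}8,\quad \tau=\frac\zeta2e^{-1/g},$$
> $$k=\big\lceil512(\beta\tau)^{-2}\log(eM^2C/g^2)\big\rceil,\qquad s=\lceil3(\log M)/I\rceil.$$
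>
> 1. Run Algorithm 1 and compute the audit estimate $\hat u$ for its groups.
> 2. For every row $q$, run the tournament on $N(q)$ with $\gamma=\theta/6$ and candidates $\mathcal V_\gamma(N(q))$. Call the winner $f^q$.
> 3. Let $E_q$ be the machines of $N(q)$ on which $f^q$ and $A\hat u$ differ by more than $2\theta$ in some row.
> 4. Start with $U=\varnothing$. While some $|E_q\setminus U|>2s$, add $E_q$ to $U$.
> 5. If $|U|\le2k/g$, search all sets $P$ of at most $1/g$ rows of machines in $U$ for one satisfying
> $$|E_q\setminus N(P)|\le3s\quad\text{for every }q. \tag{6}$$
> If $U$ is larger, or the search fails, put $P=\varnothing$.
> 6. At a machine in $N(P)$, predict $f^p$ for any $p\in P$ whose neighborhood contains it. Elsewhere predict $A\hat u$.

**Theorem 2.** *Fix $\eta\in(0,1/2)$, $\varepsilon>0$, $\kappa\ge\varepsilon^2$ and $C$. Assume independent onset and (1), with*

$$\delta\le\frac{\beta\varepsilon}{256}\exp(-8192\,\kappa/\varepsilon^2).$$

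*The audit test runs in time $O(M^2T)$, with a constant depending on the fixed parameters. For all sufficiently large $M$, with probability at least $1-2/M$ it gives at most*

$$2^{17}\,\frac{\kappa\log M}{\varepsilon^2I}$$

*wrong verdicts.*

*Proof.* The stated tolerance equals $\sqrt\kappa\,\beta\tau/4$ and is less than $\theta/6$. By Lemma 3, with probability at least $1-1/M$ the vector $x=(\hat u-v)/(2\sqrt\kappa)$ satisfies the hypothesis of Lemma 1.

Since $k=O(\log M)$, each local tournament has $(\log M)^{O(1)}$ candidates by (4). Apply Lemma 2 to each with $\alpha=1/(M^2C)$. For large $M$, with probability at least $1-1/M$ every $f^q$ is $\theta$-accurate at all but $s$ machines of $N(q)$. Assume from now on that both events hold.

*Locating the errors.* Call a row *bad* if $|\langle a_i,x\rangle|\ge\zeta$, and let $B$ be the set of machines with a bad row. Outside $B$, the error of $A\hat u$ is at most $2\sqrt\kappa\zeta+\delta\le\theta$. Lemma 1 provides a set $P^*$ with

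$$|P^*|\le1/g,\qquad B\subseteq N(P^*).$$

In particular, $|B|\le k/g$. Two $\theta$-accurate predictions differ by at most $2\theta$, so

$$|E_q\setminus B|\le s\quad\text{for every }q. \tag{7}$$

*The search succeeds.* By (7), at least half of the machines newly added in each iteration of step 4 belong to $B$. Hence $|U|\le2|B|\le2k/g$.

Apply Lemma 1 to the bad rows of machines in $U$. It gives a set $P_0$ of at most $1/g$ such rows with $B\cap U\subseteq N(P_0)$. Consequently,

$$E_q\setminus N(P_0)\subseteq(E_q\setminus U)\cup(E_q\setminus B).$$

The right side has at most $3s$ elements. Thus step 5 finds some $P$ satisfying (6).

*Counting errors.* We count the machines where the final prediction is not $3\theta$-accurate. At most $s/g$ of them lie in $N(P)$. The rest lie in $B$, and hence in $N(q)\setminus N(P)$ for some $q\in P^*$.

Fix such a $q$. If a machine of $N(q)$ is outside $E_q$ and $f^q$ is $\theta$-accurate there, then $A\hat u$ is $3\theta$-accurate there. By (6), this leaves at most $3s+s$ inaccurate machines in $N(q)\setminus N(P)$. The total is at most

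$$\frac{5s}{g}=40960\,\frac{\kappa}{\varepsilon^2}\Big\lceil\frac{3\log M}{I}\Big\rceil.$$

Since $3\theta<\varepsilon/2$, the stated bound follows for large $M$.

*Running time.* Algorithm 1 computes $O(M^2)$ inner products and makes $O(M)$ updates. Each update changes only $O(M)$ inner products and neighbor relations. The convex program has $O(M)$ groups of size $O(\log M)$, and each minimization takes a constant number of steps. The tournaments and step 5 take $MT(\log M)^{O(1)}$ time. Step 4 has $O(M/s)$ iterations, each of cost $O(Mk)$. The total is $O(M^2T)$. □

### 3.6. The Kernel Test

The exponential tolerance in Theorem 2 comes from (3). A different family of groups avoids it. Raising the prediction errors to a suitable power suppresses the many small ones, after which ridge regression can localize the large ones.

Consider the $M$ rows of one counter. Fix an integer $h\ge1$ and put $\Lambda=M^{1/h}$. For $j\in\{1,2,4,\d\ldots,2^{h-1}\}$ and every power of two $\lambda\in[1,M]$, define

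$$K_{il}=\langle a_i,a_l\rangle^j,\qquad H=K(K+\lambda\,\mathrm{Id})^{-1}.$$

For every row $p$, form the *kernel group*

$$G=\big\{l:|H_{pl}|\ge1/(16\lambda\Lambda^2)\big\}.$$

**Lemma 4.** *Let $k\ge1$, $0<\zeta\le1$ and $\|x\|\le1$. Suppose that at least $16k\Lambda\zeta^{-2^h}$ of these rows have $|\langle a_i,x\rangle|\ge\zeta$. Then some kernel group of size at least $k$ has average $|\langle a_i,x\rangle|$ at least $2^{-10}\Lambda^{-5}$.*

*Proof.* Put $S_j=\sum_i|\langle a_i,x\rangle|^j$. This is nonincreasing in $j$, with $S_1\le M$ and $S_{2^h}\ge16k\Lambda$. Some permitted $j$ therefore satisfies $S_j\le\Lambda S_{2j}$.

Put $f_i=\langle a_i,x\rangle^j$ and $F=S_{2j}$. Then $F\ge16k\Lambda$ and $\sum_i|f_i|\le\Lambda F$. Choose $\lambda\in(F/4,F/2]$.

Let $\Phi$ have rows $a_i^{\otimes j}$, written in orthonormal coordinates. We have $K=\Phi\Phi^{\mathsf T}$, $f=\Phi x^{\otimes j}$, and

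$$H=\Phi(\Phi^{\mathsf T}\Phi+\lambda\,\mathrm{Id})^{-1}\Phi^{\mathsf T}.$$

The rows of $\Phi$ have norm at most one, and $H^2\preceq H$. Hence

$$|H_{pl}|\le1/\lambda,\qquad \sum_lH_{pl}^2\le1/\lambda. \tag{8}$$

Also, $\Phi^{\mathsf T}(K+\lambda\,\mathrm{Id})^{-1}\Phi\preceq\mathrm{Id}$, which gives $f^{\mathsf T}(\mathrm{Id}-H)f\le\lambda$. Thus $f^{\mathsf T}Hf\ge F/2$, and some row $p$ satisfies

$$\sum_l|H_{pl}||f_l|\ge\frac1{2\Lambda}.$$

Rows outside its group $G$ contribute at most $\Lambda F/(16\lambda\Lambda^2)\le1/(4\Lambda)$. By (8),

$$\sum_{l\in G}|f_l|\ge\frac{\lambda}{4\Lambda}\ge k,\qquad |G|\le256\lambda\Lambda^4.$$

Both conclusions follow from $|f_l|\le|\langle a_l,x\rangle|\le1$. □

The *kernel test* forms these groups for each counter, at most $n_0=ChM(1+\log_2M)$ in all. It sets

$$\tau=2^{-10}\Lambda^{-5},\qquad k=\lceil512(\beta\tau)^{-2}\log(en_0/\alpha)\rceil.$$

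It keeps the groups of size at least $k$, computes their audit estimate $\hat u$, and predicts $A\hat u$.

**Theorem 3.** *Fix $h\ge1$ and let $\kappa\ge\varepsilon^2$. Assume independent onset and (1), with $\delta\le2^{-12}\beta\varepsilon M^{-5/h}$. The kernel test runs in time polynomial in $M,C,T$, with an absolute exponent. With probability at least $1-\alpha$, its number of wrong verdicts is*

$$O_h\left(C\beta^{-2}M^{11/h}\big(\sqrt\kappa/\varepsilon\big)^{2^h}\log(2MC/\alpha)\right).$$

*Proof.* Apply Lemma 3, and then the contrapositive of Lemma 4 with $\zeta=\varepsilon/(8\sqrt\kappa)$. For each counter, all but $16k\Lambda\zeta^{-2^h}$ rows have prediction error at most $2\sqrt\kappa\zeta+\delta<\varepsilon/2$. Summing over counters gives the bound.

Forming the groups takes $O(Ch\log M)$ matrix inversions. If any group is kept, then $(\beta\tau)^{-2}\le k\le M$, so the convex program also takes polynomial time. □

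## 4. Evaluation

We show that the logarithmic bound is optimal, describe services that satisfy the coverage assumption, and compare the tests.

### 4.1. Unavoidable Errors

Among many small racks, a few will consist mostly of faulty machines. They can be confused with racks whose workload has changed.

**Theorem 4.** *Fix $\eta\in(0,1/2)$ and let $M$ be sufficiently large. Suppose that*

$$0<\delta\le\varepsilon\le\tfrac12,\qquad 2\le\kappa/\varepsilon^2\le\sqrt M,\qquad T\ge\frac{6\kappa^2}{\varepsilon^2\delta^2}\log M.$$

*For every randomized test, there is an instance satisfying Section 3.2 on which the expected number of wrong verdicts is at least*

$$\frac{\kappa\log M}{1024\,\varepsilon^2I}.$$

*Proof.* One counter suffices; set any others to zero. Put

$$n=\Big\lfloor\frac{\kappa}{2\varepsilon^2}\Big\rfloor,\qquad s=\Big\lfloor\frac{\log M}{16I}\Big\rfloor,\qquad R=\lfloor M/s\rfloor.$$

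Form $R$ racks of $s$ machines. Any remaining machines are healthy and always read zero.

By Hoeffding's inequality and a union bound, there are sign vectors $b_1,\ldots,b_R$ whose inner products with one another, and with the all-ones vector, have absolute value at most $\delta\varepsilon/\kappa\le1/2$. Give the machines of rack $j$ the reference row $b_j$.

For $z\in\{0,1\}^R$, healthy machines in rack $j$ report $y=\varepsilon z_j$. Each is faulty with probability $\eta$, and then reports $\varepsilon(1-z_j)$. Constant test readings in $[-1,1]$ realize these reports. If $z$ has at most $n$ ones, then $v=\varepsilon\sum_jz_jb_j$ satisfies (1), since

$$\|v\|^2\le\varepsilon^2\Big(n+\frac{n^2\delta\varepsilon}{\kappa}\Big)\le\kappa,\qquad
|\langle b_j,v\rangle-\varepsilon z_j|\le\frac{n\varepsilon^2\delta}{\kappa}\le\delta.$$

Draw the $z_j$ independently with mean $\pi=n/(2R)$. Fix a rack and condition on everything outside it, including the test's randomness. Let $P_0,P_1$ be the laws of its reports under $z_j=0,1$. For any given reports, these two cases require opposite verdicts at every machine of the rack. Its conditional expected number of errors is therefore at least

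$$s\sum_o\min\{(1-\pi)P_0(o),\,\pi P_1(o)\}. \tag{9}$$

If $d$ machines report $\varepsilon$, then $\log(P_1/P_0)=(2d-s)\ell$. A binomial median is within one of its mean, so $2d-s\le s\beta+2$ with $P_1$-probability at least $1/2$. Moreover,

$$\beta\ell=2\sum_{q\ge1}\frac{\beta^{2q}}{2q-1}\le4\sum_{q\ge1}\frac{\beta^{2q}}{2q}=4I.$$

On that event, for large $M$,

$$\frac{P_1}{P_0}\le e^{2\ell}M^{1/4}\le\frac{\sqrt M}{2s}\le\frac{1-\pi}{\pi}.$$

Thus (9) is at least $s\pi/2$.

By Markov's inequality, with probability at least $1/2$ the other coordinates of $z$ contain at most $n-1$ ones. Both values of $z_j$ are then admissible. Summing over racks, admissible instances contribute at least $Rs\pi/4=sn/8$ to the expected number of errors. Some admissible instance attains this value. Finally, $n\ge\kappa/(4\varepsilon^2)$ and $s\ge(\log M)/(32I)$. □

### 4.2. Covered Services

Let the test window have $T'$ rounds. Both propositions below concern the readings in the absence of faults.

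**Proposition 1 (random workloads).** *Suppose that rounds are independent. Let the joint law of all $MC$ readings be $P$ in the reference window and $Q$ in the test window, with $dQ/dP\le\omega$. With probability at least $1-\alpha$, condition (1) holds with*

$$\kappa=\omega^2,\qquad \delta=\Big(\frac{\omega}{\sqrt T}+\frac1{\sqrt{T'}}\Big)\sqrt{2\log(4MC/\alpha)}.$$

*Proof.* Let $1+v(t)$ be the density ratio at reference round $t$, so that $|v(t)|\le\omega$. The quantity $\langle a_i,1+v\rangle$ and the healthy test mean have the same expectation. They average independent terms bounded by $\omega$ and by $1$, respectively. Apply Hoeffding's inequality to both and take a union bound. □

The hypothesis holds whenever machines respond through fixed random mechanisms to a workload whose density ratio is at most $\omega$. The mechanisms may be unrelated, and the workload may have any dimension.

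For fixed parameters, Theorem 2 then needs only $T,T'=O(\log M)$. If a constant fraction of the machines have faults of size at least $\varepsilon$, its precision, and its recall on those faults, are $1-O((\log M)/M)$ with high probability.

Arbitrary workload sequences are covered on most days if the expected daily averages span a space of small dimension. This happens when all machines respond linearly to a mixture of a few request types.

**Proposition 2 (arbitrary workloads).** *Let each day have $T'$ rounds, and suppose that the expected daily averages $\mu_n\in[-1,1]^{MC}$ span a space of dimension at most $r$. Suppose that the centered readings $\xi_t$ of each row satisfy*

$$\mathbb E\exp\Big(\sum_tc_t\xi_t\Big)\le\exp\Big(\frac{\sigma^2}2\sum_tc_t^2\Big)\quad\text{for all }(c_t). \tag{10}$$

*Let $\delta_1>0$, $\varphi\in(0,1)$ and $\Gamma=r\log(1+2NMC/\delta_1^2)$, and assume $\varphi N\ge2\Gamma$. Use all preceding days as the reference window. For each of the days $N+1,\ldots,2N$, with at most $\varphi N$ exceptions, condition (1) holds with probability at least $1-\alpha$ for*

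$$\kappa=\big(1+2\sqrt{\Gamma/\varphi}\big)^2,\qquad
\delta=\delta_1+2\sigma\sqrt{\log(2MC/\alpha)/T'}.$$

*Proof.* We use the elliptical potential argument [1]. Put

$$V_n=\delta_1^2\,\mathrm{Id}+\sum_{d<n}\mu_d\mu_d^{\mathsf T},\qquad q_n=\mu_n^{\mathsf T}V_n^{-1}\mu_n.$$

Since $\det V_{n+1}=(1+q_n)\det V_n$, the rank assumption gives $\sum_{n\le2N}\log(1+q_n)\le\Gamma$. Apart from at most $\varphi N$ days, it follows that $q_n\le2\Gamma/(\varphi N)\le1$.

On such a day, set $w_d=\mu_d^{\mathsf T}V_n^{-1}\mu_n$ and $z=\delta_1^2V_n^{-1}\mu_n$. Then

$$\mu_n=\sum_{d<n}w_d\mu_d+z,\qquad \sum_{d<n}w_d^2+\delta_1^{-2}\sum_i z_i^2=q_n.$$

In particular, $|z_i|\le\delta_1$. Set $1+v(t)=(n-1)w_d$ throughout day $d$. This gives $\|1+v\|^2\le(n-1)q_n\le4\Gamma/\varphi$.

The remaining error in each row is a linear combination of its centered readings, with squared coefficients summing to at most $2/T'$. Condition (10), the Chernoff bound and a union bound complete the proof. □

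Condition (10) permits counters with memory. For example, it holds for uniformly mixing Markov chains, with $\sigma^2$ proportional to the mixing time [15].

### 4.3. Comparison of Tests

Table 1 lists the guarantees for fixed $\eta$ and $C$, writing $\nu=\kappa/\varepsilon^2\ge1$. The audit row also fixes $\varepsilon$ and $\kappa$ and takes $M$ large. The kernel row fixes $h$.

| Test | Tolerance $\delta/\varepsilon$ | Wrong verdicts | Time |
|---|---|---|---|
| Tournament | $1/16$ | $O(\nu\log M)$ | $M^{O(\nu)}T$ |
| Audit | $e^{-O(\nu)}$ | $O(\nu\log M)$ | $O(M^2T)$ |
| Kernel | $\Theta(M^{-5/h})$ | $O(\nu^{2^{h-1}}M^{11/h}\log M)$ | polynomial |

*Table 1: Guarantees under independent onset and coverage.*

## 5. Conclusions

Peer comparison does not require machines to be alike. If faults arise independently with probability below one half, and a bounded reweighting of the past explains the current workload closely enough, then all but logarithmically many verdicts can be made correctly. That order is optimal and can be attained in time quadratic in the number of machines.

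We have not run experiments, and the constants in Theorem 2 are far too large for direct use. We leave open whether one polynomial-time test can attain the optimal error count with a tolerance polynomial in $\varepsilon/\sqrt\kappa$. A second question is how to handle faults that begin partway through the reference window.
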